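\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\K}{\mathcal K}
\newcommand{\PP}{\mathcal P}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dist}{\mathrm{dist}}

\title{The Many-Policy Limit of Wasserstein Diversity:\\ A Perspective from R\'enyi Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to generate task-agnostic data for offline reinforcement learning (RL) is to train $N$ policies so that the smallest Wasserstein distance between their occupancy measures is as large as possible. We study the solutions of this packing problem as $N\to\infty$, for the transport cost $|x-y|^\alpha$ on a $k$-dimensional cube. We treat state-action occupancies in discounted Lipschitz environments where some occupancy has a nonzero absolutely continuous part. We also treat occupancies of a feature that the action can steer in a smooth deterministic environment. Suppose that $\alpha<1$, or that $\alpha=1$ and the feature is scalar. We prove that all but $N^{1-c}$ policies of any optimal family are close to the maximizers of the R\'enyi entropy of order $k/(k+\alpha)$. The optimal separation depends on the environment, asymptotically, only through that maximal entropy. Hence the pooled data of maximally diverse policies is maximum-entropy data in the limit. When the maximizer is unique, almost all of these policies become nearly identical. For the 1-Wasserstein distance with $k\ge2$, we prove concentration within one bit per dimension of the maximal entropy. The results are asymptotic, and the separation decays only as a power of $\log N$.
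\end{abstract}

\section{Introduction}
Offline RL learns from a fixed batch, so the choice of batch matters most when the task is unknown at collection time. Unsupervised RL offers two main recipes. One spreads the visits of a single agent by maximizing an entropy \cite{hazan,apt,renyi}. The other trains many policies to differ from each other \cite{diayn,wurl}. The two recipes are usually treated as competitors and compared by experiment \cite{exorl}.

He et al.\ \cite{udg} give an argument for the second recipe. They relate the offline performance gap to the Wasserstein distance between the data and the optimal occupancy measure. This suggests choosing $N$ policies that cover all occupancy measures with the least radius. Their method, UDG, optimizes a packing surrogate instead,
\begin{equation}\label{pack}
\max_{\pi_1,\dots,\pi_N}\ \min_{i\ne j}W(\rho^{\pi_i},\rho^{\pi_j}),
\end{equation}
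which they assume to be a good proxy. They also observe that selecting buffers by return works better than mixing all of them. This leaves a basic question open: \emph{what data does \eqref{pack} produce?}

One might expect the solutions to spread over the set of feasible behaviours. We find that they concentrate. With many policies, the efficient way to stay apart is to share one coarse distribution and differ in fine detail. The amount of detail that a distribution can carry is measured by a R\'enyi entropy. This links the two recipes.

Problem \eqref{pack} asks for an optimal error-correcting code. Even for Hamming space, the best rate at a fixed relative distance is unknown. Minimum distance is also not additive under products, so the space cannot be optimized region by region. We therefore never compute the optimum. We show that an \emph{arbitrary} code lying where the entropy is too low can be cut up, rescaled and rebuilt as a better code that real policies execute.

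We make three contributions, under the assumptions of Section~\ref{prelim}. First, for $\alpha<1$ and for $\alpha=k=1$, we identify where the solutions of \eqref{pack} concentrate and how their value depends on the environment. For $\alpha=1$ and $k\ge2$ we do so up to a factor of two in distance. Second, we prove that the limiting data distribution solves a minimax coverage problem. Third, in the exact cases with a unique entropy maximizer, we show that a family can be asymptotically optimal for \eqref{pack} and yet cover no better than a single policy.

\section{Related work}
\textbf{Skill diversity}.
Objective \eqref{pack} comes from WURL \cite{wurl} and UDG \cite{udg}. The closest analyses concern other objectives. Skills that maximize mutual information lie at extreme points of the occupancy set \cite{geometry,empower}. In finite state spaces, so do skills that maximize the \emph{sum} of pairwise Wasserstein distances \cite{yang}. We know of no earlier description of the limit of the max-min objective.

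\textbf{Entropy and coverage}.
Hazan et al.\ \cite{hazan} maximize the entropy of the occupancy measure. Zhang et al.\ \cite{renyi} propose R\'enyi entropy for reward-free data collection, and \cite{amortila,gu} develop minimax coverage objectives. In these works the entropy or coverage criterion is chosen by the designer. Here it emerges from pairwise distances, and the dimension and the cost fix its order.

\textbf{Metric entropy and quantization}.
The growth order of covering numbers of Wasserstein spaces is studied in \cite{bgv,kloeckner,berger}, and that of Wasserstein balls in \cite{im}. Order estimates lose constant factors in the exponent, so they do not locate optimal packings. The functional $\int p^{k/(k+\alpha)}$ and the idea of cutting into rescaled cubes come from Zador's theory of quantizing one measure by points \cite{zador,graf}. We use them for packing a constrained set of measures. Our tags in Appendix~\ref{appC} are a Gilbert--Varshamov construction, similar to the one in \cite{berger}.

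\section{Preliminaries}\label{prelim}
Let $\mathcal S=[0,1]^{d_S}$ and $\mathcal A=[0,1]^{d_A}$ with $d_S,d_A\ge1$, and let $\mathcal X=\mathcal S\times\mathcal A$. The environment has transition kernel $T$, initial law $p_0$ and discount $\gamma\in[0,1)$. Policies may be randomized and history dependent. The occupancy measure $\rho^\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t,a_t)$ satisfies the flow equation
\begin{equation}\label{flow}
\rho^{\mathcal S}=\Gamma\rho:=(1-\gamma)p_0+\gamma\rho T,
\end{equation}
where $\rho^{\mathcal S}$ is the state marginal. Conversely, a probability measure solving \eqref{flow} is the occupancy measure of the stationary policy obtained by disintegrating it.

Diversity is measured on a feature $\phi:\mathcal X\to\Y=[0,1]^k$. Let $\PP$ be the set of probability measures on $\Y$, and let $\K=\{\phi_\#\rho^\pi\}\subset\PP$.

\begin{assumption}\label{ass}
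One of the following holds.
\begin{enumerate}
\item[(I)] $\phi$ is the identity, so $k=d_S+d_A$, and $W_1(T(x),T(x'))\le L_T|x-x'|$ for some finite $L_T$. Some member of $\K$ has a nonzero absolutely continuous part.
\item[(II)] $T$ is deterministic, $T$ and $\phi$ are $C^1$ on $\mathcal X$, and $\partial_a\phi$ has rank $k$ everywhere.
\end{enumerate}
\end{assumption}
Setting (I) allows stochastic and unstable dynamics. Setting (II) models diversity on a few coordinates of the next state, such as a planar position or a height. In both settings $\K$ is convex and weakly compact.

Fix $\alpha\in(0,1]$, and let $W$ be the optimal transport distance for the cost $|x-y|^\alpha$. The choice $\alpha=1$ gives $W_1$, as in \cite{udg}. The choice $\alpha<1$ suits unstable dynamics. Indeed, $\alpha$-H\"older rewards have $\alpha$-H\"older optimal values when $\gamma L_T^\alpha<1$, whereas Lipschitz regularity can fail when $\gamma L_T>1$ (cf.\ \cite{maran}). Put
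\[
D=\frac k\alpha,\qquad q=\frac{k}{k+\alpha},\qquad
\chi=\begin{cases}1&\text{if }\alpha<1\text{ or }k=1,\\ 2&\text{if }\alpha=1\text{ and }k\ge2.\end{cases}
\]

\begin{definition}
For $\mu\in\PP$, let $p_\mu$ be the density of its absolutely continuous part. Define
\[
\Phi(\mu)=\int p_\mu^q\,dy,\qquad H_q(\mu)=\frac{\log\Phi(\mu)}{1-q},\qquad v(\mu)=e^{H_q(\mu)}=\Phi(\mu)^{D+1}.
\]
Let $v^*=\max_\K v$, $\K_\beta=\{\mu\in\K:v(\mu)\ge\beta v^*\}$ and $\K^*=\K_1$.
\end{definition}
Thus $H_q$ is the R\'enyi entropy and $v$ is an effective volume. By Lemma~\ref{usc}, the maximum exists and each $\K_\beta$ is convex and compact. We have $v^*>0$: this is assumed in (I), and in (II) it follows by drawing the first action uniformly.

The \emph{separation} of a family of measures is its smallest pairwise distance. For $F\subset\PP$, let $P(F,\epsilon)$ be the largest size of a family in $F$ with separation at least $\epsilon$. For compact $F$, let $s_N(F)$ be the largest separation of $N$ members of $F$. The value of \eqref{pack} is $s_N(\K)$.

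\section{Wasserstein Diversity with Many Policies}
\subsection{The connection between diversity and entropy}
\begin{theorem}\label{main}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] \emph{Concentration.} Let $\theta\in(0,1]$, $\delta>0$ and $\beta=(\theta/\chi)^D$. There is $c>0$ such that, for all large $N$, every family of $N$ members of $\K$ with separation at least $(\theta-c)s_N(\K)$ has at most $N^{1-c}$ members at distance $\delta$ or more from $\K_\beta$.
\item[(b)] \emph{Converse.} Let $\theta,\delta>0$, and let $\mu\in\K$ satisfy $v(\mu)>(\chi\theta)^Dv^*$. For all large $N$, there are $N$ members of $\K$ within $\delta$ of $\mu$ with separation at least $\theta s_N(\K)$.
\item[(c)] \emph{Value.} The sequence $s_N(\PP)$ is of order $(\log N)^{-1/D}$, and
\[
\chi^{-1}(v^*)^{1/D}\le\liminf_{N\to\infty}\frac{s_N(\K)}{s_N(\PP)}\le\limsup_{N\to\infty}\frac{s_N(\K)}{s_N(\PP)}\le\chi\,(v^*)^{1/D}.
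\]
\end{enumerate}
\end{theorem}

The theorem follows from a single comparison, which holds even though we do not know either packing number.

\begin{proposition}\label{compare}
Suppose Assumption~\ref{ass} holds. Let $F\subset\PP$ be nonempty and compact, let $\K'$ be $\K$ or $\PP$, and let $\mu\in\K'$ and $\lambda>0$ satisfy
\[
(\chi\lambda)^D\max_Fv<v(\mu).
\]
There is $c>0$ such that, for every $\delta>0$ and all small enough $\epsilon$,
\[
P\big(\{\rho\in\K':W(\rho,\mu)\le\delta\},\lambda\epsilon\big)\ \ge\ \exp(c\,\epsilon^{-D})\,P(F,\epsilon).
\]
\end{proposition}

The proofs are in Appendices~\ref{appA}--\ref{appD}. The main idea is a rescaling. Stretch a small block by a factor $\sigma$ and change its density from $m$ to $p$. Transport costs inside it are multiplied by $\sigma^{k+\alpha}p/m$. If this factor is set to $\lambda$, the block's contribution to $\Phi$ is multiplied by $\lambda^q$. So $\Phi$ measures how much room $\mu$ offers for the blocks of a code.

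Three obstacles remain. Transport between blocks must be controlled. The rebuilt measures must be produced by policies. Finally, each simplification discards codewords. We recover more than we discard by writing a second code into the spare room.

\paragraph{Interpretation:}
When $\chi=1$, parts (a) and (b) match. A family can attain a fraction $\theta$ of the optimal diversity near $\mu$ if $v(\mu)>\theta^Dv^*$, and it cannot if $v(\mu)<\theta^Dv^*$. In particular, optimal families concentrate on $\K^*$, and
\[
s_N(\K)\sim s_N(\PP)\,\exp\Big(\frac\alpha k\max_\K H_q\Big).
\]
The factor $s_N(\PP)$ contains the whole coding problem and does not depend on the environment. When $\chi=2$, optimal families concentrate on measures with $H_q\ge\max_\K H_q-k\log2$.

Part (a) also applies with $\theta=1/2$ to equilibria of the pseudo reward $\min_{j\ne i}W(\rho_i,\rho_j)$ used by UDG. Take a member of a closest pair, at distance $\epsilon$. Since it is a best response, the other $N-1$ members cover $\K$ with radius $\epsilon$. Two members of an optimal family then share a ball, so $s_N(\K)\le2\epsilon$.

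\subsection{Consequences for data generation and selection}
We first describe the limit. Part (a) below is an equivalence theorem in the style of Kiefer and Wolfowitz \cite{kw}. We use the convention $0\cdot\infty=0$.

\begin{proposition}\label{limit}
Under Assumption~\ref{ass}, all members of $\K^*$ have the same absolutely continuous part, with density $p_*$. Moreover:
\begin{enumerate}
\item[(a)] Every member of $\K^*$ minimizes $\sup_{\rho\in\K}\int p_\rho\,p_\nu^{q-1}$ over $\nu\in\K$. The minimum equals $\int p_*^q$.
\item[(b)] In setting (I), suppose that $p_0$ and all $T(x)$ have densities, and that $T(s,a)$ is Lipschitz in $a$ for total variation, uniformly in $s$. Then $\K^*$ is a single measure.
\end{enumerate}
\end{proposition}
By (a), the absolutely continuous part of any policy's occupancy puts mass at most $t^{1-q}$ on $\{p_*\le t\}$. The limit therefore has a coverage guarantee, although none was assumed.

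Call a sequence of families $\rho_1,\dots,\rho_N\in\K$ \emph{asymptotically optimal} if its separation is $(1-o(1))s_N(\K)$.

\begin{corollary}\label{cor}
Suppose Assumption~\ref{ass} holds and $\chi=1$. For every asymptotically optimal sequence, the distance from the pooled measure $\frac1N\sum_i\rho_i$ to $\K^*$ tends to zero. If moreover $\K^*=\{\mu^*\}$, then:
\begin{enumerate}
\item[(a)] The average pairwise distance $N^{-2}\sum_{i,j}W(\rho_i,\rho_j)$ tends to zero.
\item[(b)] For every continuous reward $r$ on $\Y$ and every $\delta>0$, there is $c>0$ such that, for large $N$, at most $N^{1-c}$ members satisfy $|\int r\,d\rho_i-\int r\,d\mu^*|>\delta$.
\item[(c)] Some asymptotically optimal sequence has covering radius $\max_{\rho\in\K}\min_iW(\rho,\rho_i)$ tending to $\max_{\rho\in\K}W(\rho,\mu^*)>0$.
\end{enumerate}
\end{corollary}
Mixing all buffers thus gives maximum-entropy data in the limit. On a task for which $\mu^*$ is suboptimal, the near-optimal buffers form a vanishing fraction of the family, and only selection can isolate them. By (c), they may be absent altogether. The best covering radius tends to zero by compactness, so a nearly optimal value of \eqref{pack} does not certify a nearly optimal cover.

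\section{Examples}
\textbf{Full control of the next state.} In setting (I), let $d_S=d_A$, $T(s,a)=a$ and $\alpha<1$, with $p_0$ uniform. The uniformly random policy has occupancy $\Leb$, which is the unique maximizer of $v$ on $\PP$. So almost every member of a large, maximally diverse family has nearly the occupancy of the uniformly random policy.

\textbf{A scalar feature with $W_1$.} In setting (II), let $d_S=d_A=k=\alpha=1$, $\gamma=0$ and $T=\phi=(s+a)/2$. Start at $0$ with probability $w$ and at $1$ otherwise. By Jensen's inequality, $\mu^*$ has density $2w$ on $[0,\frac12]$ and $2(1-w)$ on $[\frac12,1]$. Optimal families concentrate at $\mu^*$, and
\[
s_N(\K)/s_N(\PP)\to\tfrac12+\sqrt{w(1-w)}.
\]

\section{Discussion}
\subsection{Limitations}
For $W_1$ with $k\ge2$, we do not prove exact concentration on $\K^*$. A long circulation of mass can shorten the transport between two codewords, and it does not survive our rearrangement of blocks. We pay a factor of two to remove it, and we do not know whether that factor is needed.

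The results concern large $N$ and unrestricted policies. They give no prediction for ten neural policies trained by gradient methods. In general, only the absolutely continuous part of the limit is determined, and Proposition~\ref{limit}(a) does not cover singular parts.

\subsection{Societal impact}
This work is theoretical. It shows that a high diversity score need not mean that rare behaviours are represented. This matters if such a score is used to judge a dataset for safety testing.

\subsection{Conclusion}
Under Assumption~\ref{ass}, maximizing the smallest Wasserstein distance among many policies drives most of them towards maximal R\'enyi entropy. The correspondence is exact for strictly concave power costs and for scalar features, and otherwise holds within one bit per dimension.

\appendix
\section{Tools}\label{appA}
Throughout, $\ell=\epsilon^{1/\alpha}$ and $n=\epsilon^{-D}=\ell^{-k}$. Asymptotic notation refers to $\epsilon\to0$ with all other parameters fixed. Signed measures live on $[-1,2]^k$. We write $|e|$ for the total variation mass of $e$, and $|e|(E)$ for its variation on $E$. Let $[f]$ be the $\alpha$-H\"older constant of $f:\mathbb R^k\to\mathbb R$, and set
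\[
\|e\|_\tau=\sup\Big\{\int f\,de:\ [f]\le1,\ |f|\le\tau\Big\},\qquad \|e\|=\|e\|_{\sqrt k}.
\]
By Kantorovich duality, $W(\nu,\nu')=\|\nu-\nu'\|$ on $\PP$. This metric induces the weak topology.

\begin{lemma}\label{usc}
$\Phi$ is concave and upper semicontinuous on $\PP$. Also $\Phi\le1$, with equality only at $\Leb$.
\end{lemma}
\begin{proof}
The last claim is Jensen's inequality. For the first, it suffices to show that
\[
\Phi(\mu)=\inf_g\Big\{q\int g\,d\mu+(1-q)\int_\Y g^{-D}dy\Big\},
\]
where $g$ ranges over positive continuous functions. Write $p=p_\mu$. Since $p^q=(gp)^q(g^{-D})^{1-q}$, Young's inequality gives ``$\le$''.

Conversely, let $g$ be $p^{q-1}$ clipped to $[1/B,B]$, and reset it to $1/B$ on a null set carrying the singular part of $\mu$. Then $\int g\,d\mu\le\Phi(\mu)+1/B$ and $\int g^{-D}\le\Phi(\mu)+B^{-D}$. Approximate $g$ in $L^1(\mu+\Leb)$ by continuous functions with values in $[1/B,B]$, and let $B\to\infty$.
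\end{proof}

A set of measures \emph{splits at cost $\kappa$ and precision $\delta$} if it is a union of at most $e^\kappa$ sets of $\|\cdot\|$-diameter at most $\delta$.

\begin{lemma}\label{split}
There is $C=C(k,\alpha)$ such that, for all $\delta>0$:
\begin{enumerate}
\item[(a)] The nonnegative measures of mass at most $m$ split at cost $C(m/\delta)^D$ and precision $\delta$.
\item[(b)] For $R\ge1$, those of mass at most $1$ in a given $j$-dimensional linear space split at cost $C(R\delta)^{-D}+j\log(5R)$ and precision $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the usual volume argument, a set of diameter $R\delta$ in a $j$-dimensional normed space is a union of at most $(5R)^j$ sets of diameter at most $\delta$. So (a) implies (b).

For (a), scale to $m=1$. The cost is zero for $\delta\ge2\sqrt k$. For smaller $\delta$, rounding all mass to a grid of $O(\delta^{-D})$ points moves each measure by at most $\delta/4$. A set of diameter $2\delta$ is sent to a set of diameter at most $5\delta/2$, which splits at cost $O(\delta^{-D})$ and precision $\delta/2$. The preimages have diameter at most $\delta$. So passing from precision $2\delta$ to $\delta$ costs $O(\delta^{-D})$. Sum the geometric series.
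\end{proof}

The next lemma says that, after a cheap partition, test functions of size $O(\epsilon)$ suffice.

\begin{lemma}\label{local}
Let $\chi_0=1$ if $\alpha<1$ and $\chi_0=2$ if $\alpha=1$. For each $\eta>0$ there is $R$ such that, for small $\epsilon$, the set $\PP$ has a partition into at most $e^{\eta n}$ classes on each of which
\[
W(\nu,\nu')\le(\chi_0+\eta)\|\nu-\nu'\|_{R\epsilon}+\eta\epsilon .
\]
\end{lemma}
\begin{proof}
Let $A$ be a large constant. Take a grid of spacing $A^{1/4}\ell$ covering $\Y$. Let $\nu^\circ$ be obtained by sending each point to the corners of its cell with multilinear weights. By Lemma~\ref{split}(b) with $R=A$, the measures $\nu^\circ$ split at precision $\eta\epsilon/2$ and cost
\[
O\big((A\eta)^{-D}+A^{-k/4}\log A\big)\,n .
\]
This is at most $\eta n$ for large $A$, and it defines the classes.

Let $[f]\le1$ and $|f|\le\sqrt k$. Let $f_h$ be the convolution of $f$ with a smooth probability density supported in the ball of radius $h$, obtained by rescaling a fixed one. Then
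\[
[f_h]\le1,\quad |f-f_h|\le h^\alpha,\quad |\nabla f_h|\le Ch^{\alpha-1},\quad |\nabla^2f_h|\le Ch^{\alpha-2}.
\]
For $h\ge A\ell$, the error of multilinear interpolation gives $|\int f_h\,d(\nu-\nu^\circ)|\le CA^{\alpha-3/2}\epsilon$. Hence, for large $A$ and $\nu,\nu'$ in one class,
\begin{equation}\label{smooth}
\Big|\int f_h\,d(\nu-\nu')\Big|\le\eta\epsilon\qquad\text{for all }h\ge A\ell .
\end{equation}

Put $h_j=2^jA\ell$ and $g=J^{-1}\sum_{j=1}^J(f-f_{h_j})$. Then $|g|\le R\epsilon$ with $R=(2^JA)^\alpha$, and $[g]\le2$. If $\alpha<1$, the increment of $f-f_h$ over a distance $t$ is at most
\[
\min\{2h^\alpha,\ t^\alpha+Ch^{\alpha-1}t\}\le t^\alpha\Big(1+C'\min\{(h/t)^\alpha,(t/h)^{1-\alpha}\}\Big).
\]
The last minimum has a bounded sum over dyadic $h$, uniformly in $t$. So $[g]\le1+O(1/J)\le1+\eta$ for large $J$. In both cases, \eqref{smooth} gives
\[
\int f\,d(\nu-\nu')\le\int g\,d(\nu-\nu')+\eta\epsilon\le(\chi_0+\eta)\|\nu-\nu'\|_{R\epsilon}+\eta\epsilon.\qedhere
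\]
\end{proof}

\section{Realizing fine detail by policies}\label{appB}
Let $\K'\in\{\K,\PP\}$ and $\mu\in\K'$. Let $Z\subset\Y$ be a compact set to which the singular part of $\mu$ gives no mass. For each small $\epsilon$, suppose we are given disjoint cubes $E_j\subset\Y$ and numbers $p_j$ such that:
\begin{itemize}
\item the ratios $\mathrm{side}(E_j)/\ell$ and the numbers $p_j$ stay in a fixed compact subset of $(0,\infty)$;
\item all the cubes lie within distance $o(1)$ of $Z$;
\item $\sum_j|\mu-p_j\Leb|(E_j)=o(1)$.
\end{itemize}
A \emph{filling} $\zeta$ consists of nonnegative measures $\zeta_j$ on $E_j$ of mass $p_j\Leb(E_j)$. Put $\Delta_\zeta=\sum_j(\zeta_j-p_j\Leb|_{E_j})$. Note that $\|\Delta_\zeta\|=O(\epsilon)$.

\begin{lemma}\label{real}
There are measures $\mu_\epsilon$ with $\|\mu_\epsilon-\mu\|\to0$ and numbers $\delta_\epsilon\to0$, independent of the filling, with the following property. Call $\zeta$ \emph{realizable} if some $\rho\in\K'$ satisfies
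\[
\rho=\mu_\epsilon+\Delta_\zeta+e_1+e_2,\qquad |e_1|\le\delta_\epsilon,\qquad\|e_2\|\le\delta_\epsilon\epsilon .
\]
If $\K'=\PP$ or (II) holds, every filling is realizable. If (I) holds, a finitely valued random filling with independent components and $\mathbb E\zeta_j=p_j\Leb|_{E_j}$ is realizable with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $M$ be the Markov kernel that resamples each point of $E_j$ from $\zeta_j/|\zeta_j|$ and fixes all other points. For any finite measure $\mu'$,
\begin{equation}\label{kernel}
|\mu'M-\mu'-\Delta_\zeta|\le2\sum_j|\mu'-p_j\Leb|(E_j).
\end{equation}
If $\K'=\PP$, take $\mu_\epsilon=\mu$ and $\rho=\mu M$. From now on $\K'=\K$.

\emph{Setting (I).} Take $\mu_\epsilon=\mu$. For a function $V$ on $\mathcal S$, put $g_V(s,a)=V(s)-\gamma\int V\,dT(s,a)$. If $V$ is 1-Lipschitz, then $g_V$ is $(1+L_T)$-Lipschitz. So $\int g_V\,d\Delta_\zeta$ is a sum of $O(n)$ independent centred terms of size $O(\ell/n)$. By Hoeffding's inequality, its absolute value exceeds $x\ell$ with probability at most $2e^{-c_0x^2n}$, for a constant $c_0>0$.

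The 1-Lipschitz functions vanishing at $0$ have a uniform $x\ell$-net of size $\exp(O((x\ell)^{-d_S}))$ \cite{kt}. Take $x=\ell^{1/(k+2)}$. Since $d_S\le k-1$,
\[
x^2n\,(x\ell)^{d_S}\ge x^{k+1}/\ell\to\infty .
\]
A union bound now shows that, with probability tending to one,
\begin{equation}\label{balanced}
\sup_{V\ \text{1-Lipschitz}}\Big|\int g_V\,d\Delta_\zeta\Big|=O(x\ell)=o(\ell).
\end{equation}
Adding a constant to $V$ does not matter, because $\Delta_\zeta$ has total mass zero.

For $b\in(0,1]$, let $\mathsf W_b$ be the transport distance for the metric $\min(1,|y-y'|/\ell)^b$, on $\mathcal X$ or on $\mathcal S$. Then $\mathsf W_1\le\mathsf W_b\le\mathsf W_1^b$. Put $\nu_0=\mu M$. Since $\mu$ solves \eqref{flow}, duality gives
\[
\mathsf W_1(\nu_0^{\mathcal S},\Gamma\nu_0)=\sup_V\int g_V\,d(\nu_0-\mu),
\]
where $V$ ranges over $\ell^{-1}$-Lipschitz functions with values in $[0,1]$. By \eqref{kernel} and \eqref{balanced}, this is $o(1)$.

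We now repair the flow equation. Choose $b$ with $\kappa:=\gamma\max(1,L_T)^b<1$. We have
\[
\mathsf W_b(T(y),T(y'))\le\mathsf W_1(T(y),T(y'))^b\le\max(1,L_T)^b\min(1,|y-y'|/\ell)^b,
\]
so $\Gamma$ is a $\kappa$-contraction for $\mathsf W_b$. Obtain $\nu_{i+1}$ from $\nu_i$ by transporting the state optimally from $\nu_i^{\mathcal S}$ to $\Gamma\nu_i$ and keeping the action. With $r_i=\mathsf W_b(\nu_i^{\mathcal S},\Gamma\nu_i)$,
\[
\mathsf W_b(\nu_{i+1},\nu_i)\le r_i,\qquad r_{i+1}=\mathsf W_b(\Gamma\nu_i,\Gamma\nu_{i+1})\le\kappa r_i .
\]
The limit $\rho$ solves \eqref{flow}, and $\mathsf W_1(\rho,\nu_0)\le r_0/(1-\kappa)=o(1)$.

In an optimal coupling for $\mathsf W_1(\rho,\nu_0)$, the pairs at distance at least $\ell$ have mass $o(1)$. We put their contribution, and the error in \eqref{kernel}, into $e_1$. By Jensen's inequality, the other pairs contribute at most $\epsilon\,\mathsf W_1(\rho,\nu_0)^\alpha=o(\epsilon)$ in $\|\cdot\|$. They form $e_2$.

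\emph{Setting (II).} Fix a horizon $t_0$ and a policy with feature occupancy $\mu$. Given $s_0$, simulate its first $t_0$ actions $\mathbf a$ and features $\mathbf y=(y_t)_{t<t_0}$. The feature sequence is a $C^1$ function of $(s_0,\mathbf a)$. Its Jacobian $J$ in $\mathbf a$ is block triangular with surjective diagonal blocks. By compactness, the right inverse $J^+=J^\top(JJ^\top)^{-1}$ is uniformly bounded.

Let $\mathbf a^\circ$ be the centre of $\mathcal A^{t_0}$. For a constant $R$, define
\[
\mathbf z=RJ(\mathbf a^\circ-\mathbf a),\qquad \mathbf y'=\mathbf y+\ell\lfloor\mathbf z\rfloor,\qquad y_t''\sim M(y_t',\cdot),
\]
where the floor is coordinatewise. Play the actions
\[
\mathbf a+R\ell(\mathbf a^\circ-\mathbf a)+J^+(\mathbf y''-\mathbf y-\ell\mathbf z),
\]
and act arbitrarily from time $t_0$ on. The last term has norm at most $C\ell$, with $C$ independent of $R$. The sum of the first two terms is at distance at least $R\ell/2$ from the boundary of $\mathcal A^{t_0}$. So the actions are admissible for $R=2C$ and small $\epsilon$.

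By uniform differentiability, the resulting features are $\mathbf y''+o(\ell)$, uniformly. Hence this policy has feature occupancy
\[
\rho=\mu'M+e+e_2,\qquad \mu'=(1-\gamma)\sum_{t<t_0}\gamma^t\,\mathrm{Law}(y'_t),
\]
where $|e|\le\gamma^{t_0}$ and $\|e_2\|=o(\epsilon)$. The measure $\mu'$ does not depend on the filling.

The vector $\lfloor\mathbf z\rfloor$ takes finitely many values and does not depend on $\epsilon$. So $\mu'$ arises from $\mu$ by dropping mass $\gamma^{t_0}$, splitting the rest into finitely many fixed measures, and translating each by $O(\ell)$. Translation is continuous in $L^1$, so the absolutely continuous parts change by $o(1)$ in total variation. The singular parts give mass $o(1)$ to shrinking neighbourhoods of $Z$. Therefore
\[
\sum_j|\mu'-p_j\Leb|(E_j)\le\gamma^{t_0}+o(1).
\]
Apply \eqref{kernel}, take $\mu_\epsilon=\mu'$, and let $t_0\to\infty$ slowly enough as $\epsilon\to0$. All the estimates are uniform over fillings.
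\end{proof}

\section{Proof of Proposition~\ref{compare}}\label{appC}
Since $q(D+1)=D$, the hypothesis reads $(\chi\lambda)^q\max_F\Phi<\Phi(\mu)$. Choose $\lambda_1>\chi\lambda$, $\Phi_0>\max_F\Phi$ and $u>0$ with $\lambda_1^q\Phi_0+2u<\Phi(\mu)$.

\paragraph{Step 1: rooms.}
By Lusin's theorem there is a compact set $Z$, null for the singular part of $\mu$, on which $p=p_\mu$ is continuous and positive, with $\int_Zp^q>\lambda_1^q\Phi_0+2u$. Fix $B_0$ with $1/B_0\le p\le B_0$ on $Z$.

Partition $\Y$ into cubes of side $h=1/\lceil\ell^{-1/2}\rceil$. A \emph{room} is a cube $G$ of this partition that meets $Z$. Put $p_G=\sup_{G\cap Z}p$. The \emph{capacity} of a set $E\subset G$ is $p_G^q\Leb(E)$. The total capacity of the rooms exceeds $\lambda_1^q\Phi_0+2u$. The function $p$ is uniformly continuous on $Z$, and the neighbourhoods of $Z$ shrink to $Z$. Hence
\begin{equation}\label{rooms}
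\sum_G|\mu-p_G\Leb|(G)=o(1).
\end{equation}

\paragraph{Step 2: tags.}
Reserve rooms of total capacity between $u$ and $u+o(1)$. Tile them, up to a fraction $o(1)$, by $I$ cubes of side $A\ell$, where $A$ is a constant. Then $I\ge\frac12uB_0^{-q}A^{-k}n$. Cut each of these cubes into two halves. A \emph{tag} $\omega\in\{\pm1\}^I$ chooses one half of each cube, and fills the cube with density $2p_G$ on that half and $0$ on the other.

By Hoeffding's inequality and greedy selection, there is a set $\Omega$ of at least $e^{I/8}$ tags with pairwise Hamming distance at least $I/4$. Consider two tags at such a distance. On each half of a cube where they differ, use the test function $\pm\frac12\dist(\cdot,\partial(\text{half}))^\alpha$, with the sign of the difference of densities. Use zero elsewhere. This function has H\"older constant at most one. Its integral against the difference of the two fillings is at least
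\[
c_1\frac I4B_0^{-1}(A\ell)^{k+\alpha}\ge c_2A^\alpha\epsilon ,
\]
where $c_1,c_2>0$ do not depend on $A$.

Fix $A$ with $c_2A^\alpha\ge\lambda+1$. Then fix $c>0$ with $|\Omega|\ge e^{2cn}$. Only now choose a small $\eta<\min(c/4,1/2)$. Below, the constants in $O(\eta)$ depend only on $\lambda_1$.

\paragraph{Step 3: a regular subcode.}
Let $\mathcal C\subset F$ have separation at least $\epsilon$ and size $P(F,\epsilon)$. Take $R$ from Lemma~\ref{local}, and put $\tau=R\epsilon$ and $w=(\tau/\eta)^{1/\alpha}$. We choose constants $b_0,B,\xi,L$ in this order, with $L$ an integer.

Partition $\Y$ into \emph{blocks} of side $b=1/\lceil1/(Lb_0\ell)\rceil$. Partition each block into $L^k$ \emph{cells} of side $b/L\sim b_0\ell$. Simplify each $\nu\in\mathcal C$ as follows.
\begin{enumerate}
\item Average $\nu$ over each cell. For small $b_0$, this moves it by at most $\eta\epsilon$.
\item Cap the density at $B$. There are $n'\le2b_0^{-k}n$ cells, and the removed measure lives on at most $n'/B$ of them. There are at most $(eB)^{n'/B}$ such sets of cells. By Lemma~\ref{split}(b) with $R=B$, the removed measures split at precision $\eta\epsilon$ and cost
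\[
C(B\eta)^{-D}n+(n'/B)\log(5eB^2).
\]
This is at most $\eta n$ for large $B$.
\item On each block $Q$, multiply the density by a constant at most one, so that its mean is rounded down to a multiple $m_Q$ of $\xi$. The removed mass is at most $\xi$. By Lemma~\ref{split}(a), for small $\xi$ the removed measures split at cost $\eta n$ and precision $\eta\epsilon$.
\end{enumerate}
Call the result $\bar\nu$. Its density is constant on cells and at most $B$. There are at most $(1+B/\xi)^{b^{-k}}$ possible vectors $(m_Q)$. Take $L$ so large that, for small $\epsilon$, this number is at most $e^{\eta n}$ and
\begin{equation}\label{thin}
4kBRw/b\le\eta .
\end{equation}

By the pigeonhole principle, there is $\mathcal C'\subset\mathcal C$ with $|\mathcal C'|\ge e^{-4\eta n}|\mathcal C|$ whose members share the vector $(m_Q)$, a class from each of items 2 and 3, and a class from Lemma~\ref{local}. For distinct $\nu,\nu'\in\mathcal C'$,
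\begin{equation}\label{close}
\|(\nu-\nu')-(\bar\nu-\bar\nu')\|\le4\eta\epsilon .
\end{equation}
The block average of $\nu$ is a probability measure within $o(1)$ of $F$, and its density on $Q$ is at least $m_Q$. Upper semicontinuity and compactness give, for small $\epsilon$,
\begin{equation}\label{budget}
\sum_Qm_Q^qb^k\le\Phi_0 .
\end{equation}

\paragraph{Step 4: moving the blocks.}
To each block $Q$ with $m_Q>0$ we assign a cube $E_Q$ in an unreserved room $G$. Its side is $\sigma_Qb$, where
\[
p_G\,\sigma_Q^{k+\alpha}=\lambda_1m_Q .
\]
Its capacity is then $p_G^q\sigma_Q^kb^k=\lambda_1^qm_Q^qb^k$, whichever room is used. By \eqref{budget}, the total capacity needed is at most $\lambda_1^q\Phi_0$.

The cubes can be chosen disjoint. Treat the at most $B/\xi$ positive values of $m_Q$ one at a time. For each value, fill successive unused rooms with grids of cubes of the prescribed side. The factors $\sigma_Q$ are bounded above and below, so a filled room wastes a fraction $O(\ell/h)=o(1)$ of its capacity. At most $B/\xi$ rooms are left partly filled. The available capacity is at least $\lambda_1^q\Phi_0+u-o(1)$, so the rooms do not run out.

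Let $S_Q:Q\to E_Q$ be a cyclic shift of $Q$ by a whole number of cells in each coordinate, followed by the natural similarity onto $E_Q$. For $\nu\in\mathcal C'$, fill $E_Q$ with
\[
\zeta_Q(\nu)=\lambda_1\sigma_Q^{-\alpha}\,(S_Q)_\#(\bar\nu|_Q).
\]
This has mass $p_G\Leb(E_Q)$. For a uniformly random shift, its mean is $p_G\Leb|_{E_Q}$.

Together with a tag $\omega$, these measures form a filling in the sense of Appendix~\ref{appB}. The hypotheses there hold by \eqref{rooms}. Write $\Delta(\nu,\omega)$ for the corresponding signed measure. The same shifts are used for all $\nu$. If $k=\alpha=1$, all shifts are zero.

\paragraph{Step 5: distances.}
We claim that, for any shifts, any tag $\omega$ and distinct $\nu,\nu'\in\mathcal C'$,
\begin{equation}\label{gain}
\|\Delta(\nu,\omega)-\Delta(\nu',\omega)\|\ge\big(\lambda_1/\chi-O(\eta)\big)\epsilon .
\end{equation}

Suppose first that $k=\alpha=1$. The norm of a signed measure of total mass zero on $[0,1]$ is the $L^1$ norm of its distribution function. The measure $\bar\nu-\bar\nu'$ has total mass zero on every block, so its norm is the sum of the norms on the blocks. The same holds on the cubes $E_Q$. Moving a block multiplies lengths by $\sigma_Q$ and masses by $\lambda_1/\sigma_Q$. The left side of \eqref{gain} therefore equals $\lambda_1\|\bar\nu-\bar\nu'\|$, and \eqref{close} proves the claim.

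In all other cases $\chi=\chi_0$. Lemma~\ref{local} and \eqref{close} give a function $f$ with $[f]\le1$, $|f|\le\tau$ and
\[
\int f\,d(\bar\nu-\bar\nu')\ge(1/\chi-O(\eta))\epsilon .
\]
The shift cuts each block into at most $2^k$ boxes, on each of which $S_Q$ is a similarity. On each box, let
\[
\psi=\min\{1,\ \dist(\cdot,\partial(\text{box}))^\alpha/w^\alpha\}.
\]
The set where $\psi<1$ has volume at most $4kw/b$. The density of $\bar\nu-\bar\nu'$ is at most $B$ in absolute value. By \eqref{thin}, replacing $f$ by $f\psi$ changes the integral by at most $\eta\epsilon$.

On each box, $f\psi$ has H\"older constant at most $1+\tau/w^\alpha=1+\eta$, and $|f\psi|\le\eta\,\dist(\cdot,\partial(\text{box}))^\alpha$. Define $g=\sigma_Q^\alpha(f\psi)\circ S_Q^{-1}$ on each $E_Q$, and $g=0$ elsewhere. Both bounds hold for $g$ on the image boxes. If $y,y'$ do not lie in a common image box, the second bound gives $|g(y)|+|g(y')|\le2\eta|y-y'|^\alpha$. Hence $[g]\le1+\eta$ on $\mathbb R^k$, and $|g|=O(\epsilon)$. Finally,
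\[
\int g\,d\big(\Delta(\nu,\omega)-\Delta(\nu',\omega)\big)=\lambda_1\int f\psi\,d(\bar\nu-\bar\nu').
\]
This proves \eqref{gain}.

The test functions of Step 2 vanish outside the reserved rooms. So if $\omega$ and $\omega'$ differ in at least $I/4$ places, then for all $\nu,\nu'\in\mathcal C'$,
\begin{equation}\label{tagsep}
\|\Delta(\nu,\omega)-\Delta(\nu',\omega')\|\ge(\lambda+1)\epsilon .
\end{equation}

\paragraph{Step 6: policies.}
Choose the shifts independently and uniformly, except when $k=\alpha=1$. Multiply all tags in $\Omega$ coordinatewise by one independent uniform sign vector. This preserves their Hamming distances. By Lemma~\ref{real}, the filling of each pair $(\nu,\omega)\in\mathcal C'\times\Omega$ is realizable with probability at least $1/2$. (Setting (I) has $k\ge2$, so the shifts are random whenever the lemma requires it.) Fix an outcome in which at least half of the pairs are realizable.

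Each realizable pair gives a measure
\[
\rho=\mu_\epsilon+\Delta(\nu,\omega)+e_1+e_2\in\K'
\]
within $o(1)$ of $\mu$. Apply Lemma~\ref{split}(a) to the positive and negative parts of $e_1$. These errors split at cost $o(n)$ and precision $\eta\epsilon$. Keep the largest class of pairs. It has at least
\[
\tfrac12e^{(2c-4\eta-o(1))n}|\mathcal C|\ge e^{cn}|\mathcal C|
\]
members. By \eqref{gain} and \eqref{tagsep}, the separation of the corresponding measures is at least
\[
\big(\min\{\lambda_1/\chi,\ \lambda+1\}-O(\eta)-2\delta_\epsilon\big)\epsilon .
\]
Since $\lambda_1/\chi>\lambda$, this exceeds $\lambda\epsilon$ when $\eta$, and then $\epsilon$, are small enough. \qed

\section{Proofs of the remaining results}\label{appD}
\begin{proof}[Proof of Theorem~\ref{main}]
Apply Proposition~\ref{compare} with $F$ a single Dirac mass, $\lambda=1$ and $\mu$ a maximizer of $v$ on $\K'$. Together with Lemma~\ref{split}(a), this gives $\log P(\K',\epsilon)\asymp\epsilon^{-D}$ for $\K'\in\{\K,\PP\}$. Hence $s_N(\K')\asymp(\log N)^{-1/D}$.

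(a) Let $F$ be the set of members of $\K$ at distance at least $\delta$ from $\K_\beta$. We may assume that it is nonempty. It is compact, so $\max_Fv<\beta v^*$. Choose $\lambda>1/\theta$ with $(\chi\lambda)^D\max_Fv<v^*$, and then $\theta'<\theta$ with $\lambda\theta'>1$.

Put $\epsilon=\theta's_N(\K)$. Since $\lambda\epsilon>s_N(\K)$, we have $P(\K,\lambda\epsilon)<N$. Proposition~\ref{compare}, with $\mu\in\K^*$, gives $P(F,\epsilon)<Ne^{-c_1n}$ for some $c_1>0$. Also $N\le P(\K,\epsilon)\le e^{Cn}$, so $P(F,\epsilon)\le N^{1-c_1/C}$. Take $c=\min(\theta-\theta',c_1/C)$.

(b) Apply Proposition~\ref{compare} with $F=\K'=\K$, $\lambda=\theta$ and $\epsilon=s_N(\K)$.

(c) For the lower bound, take $F=\PP$, $\K'=\K$, $\mu\in\K^*$, $\epsilon=s_N(\PP)$ and any $\lambda<(v^*)^{1/D}/\chi$. We get $s_N(\K)\ge\lambda s_N(\PP)$ for large $N$. For the upper bound, take $F=\K$, $\K'=\PP$, $\mu=\Leb$, $\epsilon=s_N(\K)$ and any $\lambda<(v^*)^{-1/D}/\chi$.
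\end{proof}

\begin{proof}[Proof of Proposition~\ref{limit}]
The density $p_*$ is unique because $t\mapsto t^q$ is strictly concave and $\K$ is convex. Write $\Phi^*=\int p_*^q$.

(a) For $\rho\in\K$ and $t>0$, convexity of $\K$ gives $\int(p_*+tp_\rho)^q\le(1+t)^q\Phi^*$. Subtract $\Phi^*$, divide by $t$ and apply Fatou's lemma. We get $\int p_\rho p_*^{q-1}\le\Phi^*$.

Conversely, let $\nu\in\K$ and suppose that $U=\int p_*p_\nu^{q-1}$ is finite. H\"older's inequality gives
\[
\Phi^*\le U^q\,\Phi(\nu)^{1-q}\le U^q(\Phi^*)^{1-q}.
\]
So $U\ge\Phi^*$.

(b) Suppose that $\mu\in\K^*$ has a singular part $\mu_s\ne0$. By \eqref{flow}, $\mu^{\mathcal S}$ has a density $f$. Average $\mu_s$ in the action variable over a grid of side $\delta$. The result has a density $z$, which is constant in $a$ on each grid cell. Put $\nu=(p_*+z)\Leb$, so that $\nu^{\mathcal S}=\mu^{\mathcal S}$.

For fixed $s$, the mean of $p_*+z$ on an action cell is at most $f(s)\delta^{-d_A}$. Concavity of $t^q$, and then Jensen's inequality on each cell, give
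\[
\Phi(\nu)-\Phi^*\ge q\int z\,(p_*+z)^{q-1}\ge q\,\delta^{d_A(1-q)}\int f^{q-1}d\mu_s .
\]
The last integral is positive.

Let $\rho\in\K$ be the occupancy measure of the policy obtained by disintegrating $\nu$. Then
\[
|\rho-\nu|=|\rho^{\mathcal S}-\nu^{\mathcal S}|\le\gamma|\rho-\nu|+\gamma|\nu T-\mu T|,
\]
so $|\rho-\nu|=O(\delta)$. Hence $\Phi(\rho)\ge\Phi(\nu)-|\rho-\nu|^q\ge\Phi(\nu)-O(\delta^q)$. Now $d_A(1-q)<q$, because $d_A\alpha<k$. So $\Phi(\rho)>\Phi^*$ for small $\delta$, a contradiction. Every maximizer therefore equals $p_*\Leb$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{main}(a) with $\theta=1$. The claim about the pooled measure follows because $\K^*$ is convex and $W$ is bounded and jointly convex. Part (a) follows from the triangle inequality, and part (b) from the weak continuity of $\rho\mapsto\int r\,d\rho$.

For (c), apply Theorem~\ref{main}(b) with $\mu=\mu^*$, letting $\theta\uparrow1$ and $\delta\downarrow0$ slowly with $N$. This gives an asymptotically optimal sequence with $\max_iW(\rho_i,\mu^*)\to0$. Its covering radius tends to $\max_{\rho\in\K}W(\rho,\mu^*)$, which is positive because $s_N(\K)>0$.
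\end{proof}

\begin{thebibliography}{99}
\bibitem{amortila} P. Amortila, D. Foster, A. Krishnamurthy. Scalable online exploration via coverability. ICML, 2024.
\bibitem{berger} P. Berger, J. Bochi. On emergence and complexity of ergodic decompositions. \emph{Advances in Mathematics}, 2021.
\bibitem{bgv} F. Bolley, A. Guillin, C. Villani. Quantitative concentration inequalities for empirical measures on non-compact spaces. \emph{Probability Theory and Related Fields}, 2007.
\bibitem{diayn} B. Eysenbach, A. Gupta, J. Ibarz, S. Levine. Diversity is all you need: Learning skills without a reward function. ICLR, 2019.
\bibitem{geometry} B. Eysenbach, R. Salakhutdinov, S. Levine. The information geometry of unsupervised reinforcement learning. ICLR, 2022.
\bibitem{graf} S. Graf, H. Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\bibitem{gu} X. Gu, U. Mitra, T. Javidi. From relative entropy to minimax: A unified framework for coverage in MDPs. arXiv:2601.11890, 2026.
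\bibitem{hazan} E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.
\bibitem{wurl} S. He, Y. Jiang, H. Zhang, J. Shao, X. Ji. Wasserstein unsupervised reinforcement learning. AAAI, 2022.
\bibitem{udg} S. He, H. Zhang, J. Shao, Y. Jiang, X. Ji. Unsupervised data generation for offline reinforcement learning: A perspective from model. arXiv:2506.19643, 2025.
\bibitem{im} C. J. Im, J. M. Jeon. Sharp local entropy bounds in the Wasserstein space. arXiv:2611.20685, 2026.
\bibitem{empower} C. Ji, V. Myers, S. Levine, B. Eysenbach. The geometry of empowerment. arXiv:2610.07796, 2026.
\bibitem{kw} J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 1960.
\bibitem{kloeckner} B. Kloeckner. A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces. arXiv:1105.0360, 2011.
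\bibitem{kt} A. N. Kolmogorov, V. M. Tikhomirov. $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 1959.
\bibitem{apt} H. Liu, P. Abbeel. Behavior from the void: Unsupervised active pre-training. NeurIPS, 2021.
\bibitem{maran} D. Maran, A. M. Metelli, M. Restelli. Tight performance guarantees of imitator policies with continuous actions. AAAI, 2023.
\bibitem{yang} Y. Yang et al. Task adaptation from skills: Information geometry, disentanglement, and new objectives for unsupervised reinforcement learning. ICLR, 2024.
\bibitem{exorl} D. Yarats et al. Don't change the algorithm, change the data: Exploratory data for offline reinforcement learning. arXiv:2201.13425, 2022.
\bibitem{zador} P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Transactions on Information Theory}, 1982.
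\bibitem{renyi} C. Zhang, Y. Cai, L. Huang, J. Li. Exploration by maximizing R\'enyi entropy for reward-free RL framework. AAAI, 2021.
\end{thebibliography}
\end{document}
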